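\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\EE}{\mathcal E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\bh}{\mathbf h}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\weak}{\xrightarrow{\mathcal L}}

\title{Online efficient estimation and bootstrap inference for function-on-scalar regression with an arbitrary error law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a one-pass estimator of the slope functions in function-on-scalar regression that is asymptotically efficient for every error distribution on a separable Hilbert space. No moment, density, symmetry or small-ball condition is imposed on the errors, and the limit law is the best available to a statistician who knows their distribution. The method runs averaged stochastic gradient descent for several smoothed geometric quantiles and learns how to combine them from an online bootstrap. The number of stored curves may grow arbitrarily slowly. The same bootstrap gives confidence sets that are valid uniformly in the error law and have the oracle radius at each law. Finally, we determine which norms allow such adaptation. In a Banach space with an unconditional basis it is possible if and only if the space has finite cotype. In particular it is possible in $L^p$ for $1<p<\infty$, even where the central limit theorem fails. In $C[0,1]$ no rate of convergence can be guaranteed, even for bounded errors under which an oracle recovers the slope exactly.
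\end{abstract}

\section{Introduction}
\subsection{Efficiency in function-on-scalar regression}
The function-on-scalar regression model (FSRM) relates a curve $Y$ to covariates $X\in\R^d$ through
\begin{equation}\label{model}
Y=X^T\beta+U .
\end{equation}
Here $Y$ takes values in a real separable Hilbert space $\HH$, the slope is $\beta\in\HH^d$, and the error $U$ is independent of $X$ and has an unknown law $P$. We absorb the intercept into $U$. Typical choices of $\HH$ are $L^2[0,1]$, a Sobolev space, or $\R^m$ for noisy curves recorded on a fixed grid.

Least squares is a poor choice when $P$ is heavy-tailed, and pointwise median regression ignores the dependence along the curve. For these reasons \citet{Cheng2024} fitted (\ref{model}) by the geometric median. They computed it in one pass by averaged stochastic gradient descent (ASGD), following \citet{Cardot2013}, and they proved a central limit theorem and the validity of an online bootstrap. In their simulations the estimator is close to least squares for Gaussian errors and beats both competitors for heavy-tailed errors. This raises the question behind all such comparisons. What is the best accuracy possible under a given $P$, and can an online method reach it without knowing $P$?

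For a scalar response this is the adaptation problem of \citet{Stein1956}. It was solved for symmetric location by \citet{Stone1975}, among others, and for regression by \citet{Bickel1982}. \citet{Fabian1973} gave an adaptive stochastic approximation scheme, and \citet{Feng2024} review the area and find the best convex loss. These methods estimate the logarithmic derivative of the error density. A random curve has no Lebesgue density. Most translates of its law are typically singular to it, and its Fisher information, when nontrivial, is an unbounded form on an unknown subspace. Moreover, infinitely many coordinates of $\beta$ have to be controlled together in norm.

For functional data, \citet{Chakraborty2014} compared the efficiency of the geometric median with that of the mean. \citet{Luedtke2023} developed one-step estimation of Hilbert-valued parameters in dominated models, given nuisance estimators that converge fast enough. We know of no earlier estimator, online or offline, that attains the information bound in (\ref{model}) over a nonparametric class of infinite-dimensional error laws.

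\subsection{Our contributions}
We prove three main results.
\begin{enumerate}
\item A single one-pass estimator attains the information bound for \emph{every} law $P$ on $\HH$ (Theorems \ref{th1} and \ref{th2}). Its gain over the geometric median can be arbitrarily large, in all directions at once (Proposition \ref{pr1}).
\item Its online bootstrap confidence sets are valid uniformly in $P$ and have the oracle radius at each $P$ (Theorem \ref{th3}).
\item In a Banach space with an unconditional basis, the bound is attainable for all $P$ if and only if the space has finite cotype. It is not attainable in $C[0,1]$ (Theorem \ref{th4}).
\end{enumerate}

The construction starts from a remark of \citet{Cheng2024} that their loss extends to the geometric quantiles of \citet{Chaudhuri1996}. Under (\ref{model}) all geometric quantile regressions have the same slope. Differences between their estimates are therefore pure noise, and they help to predict the error of the median. Our key result, Proposition \ref{complete}, shows that for a smoothed loss these differences span exactly the orthogonal complement of the scores of $P$. Regressing them out leaves the efficient influence function. Bootstrap replicates supply the data for this regression, so no density, score or Hessian is estimated.

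Several ingredients have precedents. For scalar responses, \citet{Portnoy1989} and \citet{Zhao2014} reached efficiency by combining regression quantiles, and \citet{Newey1988} did so with a growing set of moment conditions. Ridge regularization of infinitely many moment conditions is due to \citet{Carrasco2000}. \citet{Yang2024} obtained convergence rates for a multivariate composite quantile estimator. Proposition \ref{complete} is a differentiated relative of the fact that geometric quantiles, or expected distances, determine a law \citep{Koltchinskii1997,Lyons2013}. We use the averaging argument of \citet{Polyak1992} and the randomly weighted recursion of \citet{Fang2018}. Our impossibility proof is in the spirit of \citet{Ritov1990}.

Section \ref{sec2} gives the bound and the estimator, Section \ref{sec3} treats inference, and Section \ref{sec4} treats other norms. Proofs are in the Appendix.

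\medskip\noindent\textbf{Notation.}
Put $Z=(1,X^T)^T$. For $x\in\R^d$ and $u\in\HH$, write $xu=(x_1u,\dots,x_du)$. Products of Hilbert spaces carry the usual Hilbert norm. For vectors, $u\otimes v$ is the operator $x\mapsto\ip{v}{x}u$. For a matrix $M$ and an operator $V$, $M\otimes V$ is the operator with blocks $M_{ll'}V$. The Hilbert--Schmidt norm is $\|\cdot\|_\HS$, the derivative in direction $h$ is $\partial_h$, and $L_0^2(P)$ is the space of centred square-integrable functions. Let
\[
\mathcal P_R=\{P:\ P(\|U\|\le R)\ge 7/8\}.
\]
Every law belongs to some $\mathcal P_R$. The positive constants $c,C$ may change from line to line.

\section{Online efficient estimation of the FSRM}\label{sec2}
Our only condition on the data is the following.

\begin{assumption}\label{as1}
The pairs $(X_k,U_k)$ are independent copies of $(X,U)$, and $X$ is independent of $U$. Moreover $\E\|X\|^4<\infty$, and $\Sigma=\operatorname{Cov}(X)$ is positive definite.
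\end{assumption}

\subsection{The information bound}
Call $f\in L^2(P)$ a \emph{score in direction} $h\in\HH$ if
\begin{equation}\label{score}
\E\{f(U)e^{\mathrm i\ip{z}{U}}\}=\mathrm i\ip{z}{h}\,\E e^{\mathrm i\ip{z}{U}}\qquad\text{for all }z\in\HH .
\end{equation}
A score is centred and is determined by $h$. For a smooth density $p$ on $\R^m$ it equals $-\partial_hp/p$. The Fisher information is $I(h)=\E f(U)^2$ if a score exists, and $I(h)=\infty$ otherwise. These notions come from the theory of differentiable measures \citep{Bogachev2010}.

For $\bh=(h_0,\dots,h_d)$ with all $I(h_l)<\infty$, let $\PP_{n,\bh}$ be the law of $n$ observations from
\[
Y=X^T\beta+n^{-1/2}Z^T\bh+U .
\]
The slope in this model is $\beta_{n,\bh}=\beta+n^{-1/2}(h_1,\dots,h_d)$. An estimator $T_n$ is \emph{regular} if $\sqrt n(T_n-\beta_{n,\bh})$ has the same weak limit under every $\PP_{n,\bh}$.

\begin{theorem}\label{th1}
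Let Assumption \ref{as1} hold and let $P$ be any law on $\HH$.

(a) There is a centred $\psi^*\in L^2(P;\HH)$ whose covariance $V=\E\{\psi^*(U)\otimes\psi^*(U)\}$ satisfies
\[
\ip{e}{Ve}=\sup\{\ip{e}{h}^2:\ I(h)\le1\},\qquad e\in\HH .
\]
In particular $V$ has finite trace, and there is a Gaussian element $G\sim N(0,\Sigma^{-1}\otimes V)$ of $\HH^d$.

(b) Let $T_n$ be any estimator, possibly depending on $P$. If it is regular, its limit is the sum of $G$ and an independent random element. Whether or not it is regular, for every bounded, continuous, nondecreasing $\ell\ge0$,
\[
\sup_{F\ {\rm finite}}\ \liminf_{n\to\infty}\ \max_{\bh\in F}\ \E_{n,\bh}\,\ell\big(\sqrt n\|T_n-\beta_{n,\bh}\|\big)\ \ge\ \E\,\ell(\|G\|).
\]
If $\E X=0$, both conclusions hold even when the intercept is known, that is, with $h_0=0$ throughout.
\end{theorem}

When the covariates are centred or an intercept is fitted, the slope estimator of \citet{Cheng2024} has limiting covariance $\Sigma^{-1}\otimes V_{\rm med}$. For errors with geometric median zero, $V_{\rm med}=A_0^{-1}B_0A_0^{-1}$, where
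\[
A_0=\E\Big\{\frac{1}{\|U\|}\Big(\mathrm{Id}-\frac{U\otimes U}{\|U\|^2}\Big)\Big\},\qquad B_0=\E\frac{U\otimes U}{\|U\|^2}.
\]
For elliptical processes the bound $V$ is explicit.

\begin{proposition}\label{pr1}
Let $U=\omega\Xi$, where $\Xi\sim N(0,Q)$, $Q$ has infinite rank, and $\omega>0$ is independent of $\Xi$. Then $V=Q/\E\omega^{-2}$, which is zero if $\E\omega^{-2}=\infty$. If $\E\omega^{-1}<\infty$, then $V_{\rm med}\ge Q/(\E\omega^{-1})^2$.
\end{proposition}

Thus the geometric median loses at least the factor $\E\omega^{-2}/(\E\omega^{-1})^2$ in every direction. This factor is unbounded even over two-valued $\omega$. For a $t$-process we have $V=Q$ whatever the degrees of freedom, so heavy tails cost nothing. For a Cauchy process the variance of the geometric median is at least $\pi/2$ times the bound.

\subsection{Combining geometric quantiles}
Let $\rho(u)=(1+\|u\|^2)^{1/2}$ and $S(u)=\nabla\rho(u)=u/\rho(u)$. Put $v_0=0$ and fix a sequence $v_1,v_2,\dots$ that is dense in the ball $\{\|v\|\le1/2\}$. For $b\ge1$ let $W_k^b$ be independent Rademacher signs, independent of the data, and put $W_k^0=0$.

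\emph{Step 1 (one pass).} For $0\le j\le J$ and $0\le b\le B$, start from $\theta^{j,b}_0=0\in\HH^{d+1}$ and update
\begin{equation}\label{sgd}
\theta_k^{j,b}=\theta_{k-1}^{j,b}+\gamma_k(1+W_k^b)\,Z_k\big\{S(Y_k-Z_k^T\theta_{k-1}^{j,b})-v_j\big\}.
\end{equation}
The signs are shared by all $j$. Let $\bar\beta^{j,b}$ be the last $d$ components of the running average $n^{-1}\sum_{k=1}^n\theta_k^{j,b}$. The chain $j=b=0$ is the geometric median recursion with a smoothed norm.

\emph{Step 2 (differences).} For $1\le b\le B$, set
\begin{gather*}
D^0=\sqrt n\,(\bar\beta^{j,0}-\bar\beta^{0,0})_{j=1}^J,\qquad
D^b=\sqrt n\,(\bar\beta^{j,b}-\bar\beta^{0,b})_{j=1}^J-D^0,\\
\xi^b=\sqrt n\,(\bar\beta^{0,b}-\bar\beta^{0,0}).
\end{gather*}

\emph{Step 3 (regression across replicates).} Let $\hat L:\HH^{dJ}\to\HH^d$ be the linear operator minimizing $B^{-1}\sum_{b=1}^B\|\xi^b-LD^b\|^2+\lambda\|L\|_\HS^2$. Return the estimator and the bootstrap errors
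\begin{equation}\label{est}
\hat\beta_n=\bar\beta^{0,0}-n^{-1/2}\hat LD^0,\qquad \Upsilon^b=\xi^b-\hat LD^b\quad(1\le b\le B).
\end{equation}

Step 3 only requires a $B\times B$ linear system. Indeed $\hat Lx=\sum_bc_b\xi^b$, where $c$ solves $(\mathbf K+B\lambda\,\mathrm{Id})c=(\ip{D^b}{x})_{b=1}^B$ and $\mathbf K$ is the Gram matrix of $D^1,\dots,D^B$. The tuning sequences below do not depend on $P$. The sequence $\varepsilon$ is used in Sections \ref{sec3} and \ref{sec4}.

\begin{assumption}\label{as2}
The steps are $\gamma_k=\gamma k^{-\alpha}$ with $\gamma>0$ and $1/2<\alpha<1$. The positive deterministic sequences $J,B,\lambda,\varepsilon$, indexed by $n$, satisfy
\[
J\to\infty,\quad \lambda\to0,\quad\varepsilon\to0,\quad (J/\lambda)^3=o(B\varepsilon^2),\quad\log B=o(\log n).
\]
\end{assumption}

For example, one may take $\lambda=\varepsilon=1/J$ and $B=J^9$, with $J\to\infty$ as slowly as desired. The algorithm stores $O(dJB)$ curves. The horizon need not be known in advance. Our proofs allow each chain used at time $n$ to start, with its own step counter, at any deterministic time up to $\sqrt n$, so chains can be opened as the stream grows.

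\begin{theorem}\label{th2}
Under Assumptions \ref{as1} and \ref{as2}, for every $\beta\in\HH^d$ and every law $P$ on $\HH$,
\[
\sqrt n(\hat\beta_n-\beta)=\frac1{\sqrt n}\sum_{k=1}^n\Sigma^{-1}(X_k-\E X)\psi^*(U_k)+o_p(1)\ \weak\ N(0,\Sigma^{-1}\otimes V)
\]
in the norm of $\HH^d$. The estimator is regular, so it attains both bounds of Theorem \ref{th1}.
\end{theorem}

When no nonzero direction has finite information, the theorem says that $\|\hat\beta_n-\beta\|=o_p(n^{-1/2})$.

\section{Online bootstrap inference}\label{sec3}
Fix $\tau\in(0,1)$ and a continuous seminorm $\|\cdot\|_*$ on $\HH^d$. Let $\hat t$ be the $\lceil(1-\tau)B\rceil$th smallest of $\|\Upsilon^1\|_*,\dots,\|\Upsilon^B\|_*$, and define
\[
\mathcal C_n=\{x\in\HH^d:\ \sqrt n\,\|x-\hat\beta_n\|_*\le\hat t+\varepsilon\}.
\]
The vanishing margin $\varepsilon$ protects against degenerate and nearly degenerate limits.

\begin{theorem}\label{th3}
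Let Assumptions \ref{as1} and \ref{as2} hold.

(a) Suppose $\|x\|_*=\|Tx\|$ for a bounded linear map $T$ into a Hilbert space. Then, for every $R$,
\[
\liminf_{n\to\infty}\ \inf_{P\in\mathcal P_R,\ \|\beta\|\le R}\ \PP(\beta\in\mathcal C_n)\ \ge\ 1-\tau .
\]

(b) For every continuous seminorm and every $(P,\beta)$, $\hat t$ converges in probability to the $(1-\tau)$ quantile of $\|G\|_*$. Unless $\|G\|_*=0$ almost surely, $\PP(\beta\in\mathcal C_n)\to1-\tau$.
\end{theorem}

Part (a) covers confidence balls and intervals for continuous linear functionals. It shows that their validity does not depend on how quickly the efficient influence function is learned. If the errors and slopes lie in the Sobolev space $\HH=W_2^1[0,1]$, part (a) covers pointwise intervals for $\beta_l(t)$. Part (b) then gives simultaneous bands of oracle width.

\section{Efficient estimation in other norms}\label{sec4}
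Now let $U$ and the components of $\beta$ take values in a separable Banach space $\EE$. The space has \emph{finite cotype} if there are $r,C<\infty$ such that $(\sum\|x_i\|^r)^{1/r}\le C\,\E\|\sum\pm x_i\|$ for all finite families, the signs being independent and uniform.

If $\EE$ has a normalized unconditional basis $(e_i)$, it embeds continuously in the Hilbert space of coefficient sequences with $\|x\|_\HH^2=\sum_i4^{-i}x_i^2$. In that case $G$ denotes the optimal limit of Theorem \ref{th1} in this Hilbert space.

\begin{theorem}\label{th4}
(a) Suppose $\EE$ has an unconditional basis and finite cotype. There is an estimator $\beta_n^\dagger$ such that, under Assumption \ref{as1}, for every $\beta\in\EE^d$ and every law $P$ on $\EE$, the limit $G$ takes values in $\EE^d$ and
\[
\sqrt n(\beta_n^\dagger-\beta)\weak G\quad\text{in the norm of }\EE^d .
\]

(b) Suppose $\EE$ does not have finite cotype. Let $d=1$ and $X\sim{\rm Bernoulli}(1/2)$. For every positive sequence $r_n\to0$ and every sequence of estimators $T_n$, there are $\beta\in\EE$ and a law $P$ on the unit ball such that
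\[
\limsup_{n\to\infty}\PP(\|T_n-\beta\|\ge r_n)=1 .
\]
For the same $P$, an estimator that knows $P$ up to translation equals $\beta$ with probability tending to one.
\end{theorem}

Part (a) applies to $L^p[0,1]$ with $1<p<\infty$, to $\ell^1$, and to the Besov spaces $B^s_{p,q}$ with $1\le p,q<\infty$. It needs no central limit theorem in $\EE$. For instance, when $p<2$ that theorem fails in $\ell^p$ for the bounded error $U=\pm e_N$ if $\sum_i\PP(N=i)^{p/2}=\infty$. Part (b) applies to $C[0,1]$. It shows that some condition beyond continuity of the paths is needed for simultaneous bands of width $n^{-1/2}$.

The estimator $\beta_n^\dagger$ chooses, coordinate by coordinate, between $\hat\beta_n$ and a median regression on differenced data. Unlike $\hat\beta_n$, it is not computed in one pass.

\section{Conclusion}
In a Hilbert space, neither ignorance of the error law nor the restriction to one pass costs any first-order efficiency in the FSRM. Geometric quantiles and an online bootstrap are enough to reach the bound. Among spaces with an unconditional basis, finite cotype marks exactly where the error law can be left unknown.

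The efficiency statements hold at each fixed $P$, and we give no rate at which the bound is approached. They rely on the independence of $U$ and $X$. The tuning conditions are asymptotic, and we have not studied them numerically. Theorem \ref{th4} leaves open the spaces of finite cotype without an unconditional basis, such as $L^1[0,1]$.

\appendix
\section{Auxiliary propositions and lemmas}
The derivatives of $\rho$ of orders one to three are bounded by absolute constants, and
\[
\nabla^2\rho=\rho^{-1}(\mathrm{Id}-S\otimes S),\qquad \rho^{-3}\,\mathrm{Id}\le\nabla^2\rho\le\mathrm{Id}.
\]
Put $A(q)=\E\nabla^2\rho(U-q)$. The first lemma is classical in substance \citep{Bogachev2010}. We include a proof.

\begin{lemma}\label{dqm}
Let $f$ be a score in direction $h$, and let $P_t$ be the law of $U+th$.

(i) $\E\{f(U)\varphi(U)\}=\E\,\partial_h\varphi(U)$ for every bounded $\varphi$ with bounded continuous derivative.

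(ii) The $P_t$ have densities $p_t$ with respect to a common measure $\mu$. The functions $r_t=(\sqrt{p_t}-\sqrt{p_0})/t$ satisfy $\int r_t^2\,d\mu\le\E f^2/4$, and $r_t\to f\sqrt{p_0}/2$ in $L^2(\mu)$ as $t\to0$.
\end{lemma}

\begin{proof}
Let $\nu_s$ be the signed measure with $P_s$-density $f(\cdot-sh)$. By (\ref{score}), the two sides of
\begin{equation}\label{flow}
P_t-P_0=\int_0^t\nu_s\,ds
\end{equation}
have the same Fourier transform, so they are equal. Integrating $\varphi$ and differentiating at $t=0$ gives (i).

By (\ref{flow}), $t\mapsto P_t$ is continuous in total variation. Hence $\mu=\int P_se^{-|s|}ds$ dominates every $P_t$. Take jointly measurable $\mu$-densities $g_s$ of $\nu_s$, and put $p_t=p_0+\int_0^tg_s\,ds$. This is a density of $P_t$. For $\mu$-almost every point it is nonnegative and absolutely continuous in $t$. Also $g_s=f(\cdot-sh)p_s$ almost everywhere. For $\eta>0$, the Cauchy--Schwarz inequality gives
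\[
\int\big(\sqrt{p_t+\eta}-\sqrt{p_0+\eta}\big)^2d\mu\le\frac t4\int_0^t\!\!\int\frac{g_s^2}{p_s+\eta}\,d\mu\,ds\le\frac{t^2}4\E f^2 .
\]
Letting $\eta\downarrow0$ proves the bound on $r_t$. For bounded continuous $\varphi$, (\ref{flow}) yields
\[
2\int\varphi\sqrt{p_0}\,r_t\,d\mu+t\int\varphi\, r_t^2\,d\mu=\frac1t\int\varphi\,d(P_t-P_0)\to\E(f\varphi).
\]
Such $\varphi$ are dense in $L^2(P)$ and $r_t$ is bounded in $L^2(\mu)$. Therefore $2\int f\sqrt{p_0}\,r_t\,d\mu\to\E f^2$. Expanding $\int(r_t-f\sqrt{p_0}/2)^2d\mu$ and using the bound on $r_t$ finishes the proof.
\end{proof}

\begin{lemma}\label{quant}
Let $P\in\mathcal P_R$ and $\|v\|\le1/2$. The equation $\E S(U-q)=v$ has a unique solution $q(v)$. It satisfies $\|q(v)\|\le8R+4$ and $A(q(v))\ge c\,\mathrm{Id}$, where $c$ depends only on $R$. The map $v\mapsto q(v)$ is Lipschitz.
\end{lemma}

\begin{proof}
The solutions are the minimizers of the continuous, strictly convex function
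\[
q\mapsto\E\{\rho(U-q)-\rho(U)\}+\ip vq ,
\]
which vanishes at $0$. The integrand is always at least $-\|q\|$, and it is at least $\|q\|-2R-1$ when $\|U\|\le R$. So the function is at least $\|q\|/4-2R-1$. This gives existence, uniqueness and the bound on $q(v)$.

On the ball of radius $8R+4$ we have $A(q)\ge\frac78\{1+(9R+4)^2\}^{-3/2}\mathrm{Id}$. Integrating along a segment gives $\ip{v-v'}{q(v')-q(v)}\ge c\|q(v')-q(v)\|^2$, which implies the Lipschitz property.
\end{proof}

Write $q_j=q(v_j)$ and define the centred, uniformly bounded functions
\[
\psi_j(u)=A(q_j)^{-1}\{S(u-q_j)-v_j\},\qquad j\ge0 .
\]
Let $\mathcal S$ be the set of all scores. Let $\mathcal D\subset L_0^2(P)$ be the closed span of the functions $\ip{e}{\psi_j-\psi_0}$, with $e\in\HH$ and $j\ge1$.

\begin{proposition}\label{complete}
For every law $P$, the set $\mathcal S$ is the orthogonal complement of $\mathcal D$ in $L^2_0(P)$. The direction of a score $f$ is $\E(f\psi_0)$.
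\end{proposition}

\begin{proof}
If $f$ is a score in direction $h$, Lemma \ref{dqm}(i) gives $\E(f\psi_j)=\E\,\partial_h\psi_j=h$ for all $j$. Hence $f\perp\mathcal D$.

Conversely, let $f\in L_0^2(P)$ be orthogonal to $\mathcal D$. Then $h=\E(f\psi_j)$ does not depend on $j$. For scalar or Hilbert-valued $\varphi$ with $\varphi$ and $\partial_h\varphi$ bounded, put
\[
\Lambda\varphi=\E\{f(U)\varphi(U)\}-\E\,\partial_h\varphi(U).
\]
We must show that $\Lambda e^{\mathrm i\ip z\cdot}=0$ for all $z$. We know that $\Lambda S(\cdot-q_j)=0$ for all $j$. By Lemma \ref{quant} and continuity,
\begin{equation}\label{vanish}
\Lambda S(\cdot-q)=0
\end{equation}
for all $q$ in the nonempty open set $O=\{q:\|\E S(U-q)\|<1/2\}$.

\emph{Step 1: (\ref{vanish}) holds for all $q\in\HH$.} Fix $q\in O$, a unit vector $w$ and $e\in\HH$. For $x=u-q$ and complex $t$ with $|\operatorname{Im}t|<1/2$, put $\pi_t=1+\|x\|^2-2t\ip xw+t^2$. Then $\operatorname{Re}\pi_t\ge\frac34\rho(x-w\operatorname{Re}t)^2$. Hence the function
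\[
(\ip ex-t\ip ew)\,\pi_t^{-1/2}
\]
and its derivative $\partial_h$ in $u$ are holomorphic in $t$ and bounded uniformly in $(u,t)$. For real $t$ the function equals $\ip e{S(u-q-tw)}$. Applying $\Lambda$ gives a holomorphic function on the strip that vanishes for small real $t$. It therefore vanishes for all real $t$.

\emph{Step 2: reduction to a radial kernel.} Differentiate (\ref{vanish}) in $q$. For every unit vector $e$, we find that $\Lambda$ annihilates all translates of
\[
\ip e{\nabla^2\rho\,e}=\rho^{-1}-\rho^{-1}\ip eS^2 .
\]
If $\dim\HH=m<\infty$, sum over an orthonormal basis and put $g=(m-1)\rho^{-1}+\rho^{-3}$. If $\dim\HH=\infty$, put $g=\rho^{-1}$ and let $e$ run through an orthonormal sequence. The second term and its derivative $\partial_h$ then tend to zero pointwise and boundedly. In both cases $\Lambda g(\cdot-q)=0$ for all $q$. Since $\rho(x)^{-2a}=\Gamma(a)^{-1}\int_0^\infty t^{a-1}e^{-t}e^{-t\|x\|^2}dt$, we can write
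\[
g(x)=\int_0^\infty e^{-t\|x\|^2}w(t)\,dt,\qquad w>0,\quad\int_0^\infty(1+t)w(t)\,dt<\infty .
\]

\emph{Step 3: positivity.} Consider the Gaussian feature map
\[
\phi_t(u)=e^{-t\|u\|^2}\bigoplus_{k\ge0}\{(2t)^k/k!\}^{1/2}u^{\otimes k},
\]
with values in the Hilbert sum of the tensor powers of $\HH$. It satisfies $\ip{\phi_t(u)}{\phi_t(q)}=e^{-t\|u-q\|^2}$, $\|\phi_t\|=1$ and $\|\partial_h\phi_t\|^2=2t\|h\|^2$. By Step 2 and Fubini's theorem,
\[
\int_0^\infty\ip{\Lambda\phi_t}{\phi_t(q)}\,w(t)\,dt=0\quad\text{for all }q .
\]
Apply $\Lambda$ once more, now in the variable $q$. This gives $\int\|\Lambda\phi_t\|^2w(t)\,dt=0$, so $\Lambda\phi_t=0$ for almost every $t>0$.

For such $t$, pairing with $\phi_t(sz/(2t))$ shows that $\Lambda e^{-t\|\cdot\|^2+s\ip z\cdot}=0$ for all real $s$. The left side is entire in $s$, so it also vanishes at $s=\mathrm i$. Now let $t\downarrow0$ along such values. Since $|\partial_he^{-t\|u\|^2}|\le C\sqrt t\,\|h\|$, dominated convergence gives $\Lambda e^{\mathrm i\ip z\cdot}=0$.
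\end{proof}

In the next two lemmas Assumptions \ref{as1} and \ref{as2} hold, $P\in\mathcal P_R$ and $\|\beta\|\le R$. Constants depend only on $R,\gamma,\alpha$ and the law of $X$. The symbols $O_p$ and $o_p$ are uniform over such $(P,\beta)$. Put
\[
\zeta_k^j=\Sigma^{-1}(X_k-\E X)\psi_j(U_k).
\]

\begin{lemma}\label{linear}
There are $\kappa,C>0$ such that, for all $j,b$ and $n\ge4$,
\[
\PP\Big(\Big\|\sqrt n(\bar\beta^{j,b}-\beta)-\frac1{\sqrt n}\sum_{k=1}^n(1+W_k^b)\zeta_k^j\Big\|>n^{-\kappa}\Big)\le Cn^{-\kappa}.
\]
\end{lemma}

\begin{proof}
Let $\Delta_k=\theta_k^{j,b}-(q_j,\beta)$, so that $\|\Delta_0\|\le C$. Then $\Delta_k=\Delta_{k-1}+\gamma_kg_k(\Delta_{k-1})$, where
\[
g_k(\Delta)=(1+W_k^b)Z_k\{S(U_k-q_j-Z_k^T\Delta)-v_j\}.
\]
Put $\Phi(\Delta)=-\E g_k(\Delta)$. By independence, $\Phi(0)=0$ and $\Gamma:=\Phi'(0)=\E(ZZ^T)\otimes A(q_j)$. The bounds on the derivatives of $\rho$ and $\E\|Z\|^4<\infty$ give
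\begin{equation}\label{smooth}
\begin{gathered}
\E\|g_k(\Delta)\|^2\le C,\qquad\E\|g_k(\Delta)-g_k(0)\|^2\le C\|\Delta\|^2,\\
\|\Phi(\Delta)-\Gamma\Delta\|\le C\|\Delta\|^2 .
\end{gathered}
\end{equation}
The operator $\Phi'(\Delta)=\E\{ZZ^T\otimes\nabla^2\rho(U-q_j-Z^T\Delta)\}$ is nonnegative. Choose $C_0$ such that $\E(ZZ^T\ind\{\|Z\|\le C_0\})$ is positive definite. Restricting the expectation to $\|Z\|\le C_0$ and $\|U\|\le R$ shows that $\Phi'(\Delta)\ge c\,\mathrm{Id}$ for $\|\Delta\|\le1$. Hence $\ip\Delta{\Phi(\Delta)}\ge c\|\Delta\|^2/(1\vee\|\Delta\|)$. With $\mathcal F_k$ generated by the data and signs up to time $k$, we obtain
\begin{equation}\label{drift}
\E(\|\Delta_k\|^2\mid\mathcal F_{k-1})\le\|\Delta_{k-1}\|^2-c\gamma_k\frac{\|\Delta_{k-1}\|^2}{1\vee\|\Delta_{k-1}\|}+C\gamma_k^2 .
\end{equation}
We may assume $c\gamma_1\le1$.

By (\ref{drift}), $\|\Delta_k\|^2+C\sum_{l>k}\gamma_l^2$ is a nonnegative supermartingale. So $\E\|\Delta_k\|^2\le C$. For $K\ge1$, the events $E_k=\{\max_{l\le k}\|\Delta_l\|\le K\}$ satisfy $\PP(E_k^c)\le C/K^2$. Put $u_k=\E(\|\Delta_k\|^2\ind_{E_k})$. Then
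\[
u_k\le(1-c\gamma_k/K)u_{k-1}+C\gamma_k^2 .
\]
We claim that $u_k\le C_1K^p\gamma_k$, where $p=\alpha/(1-\alpha)>1$. For $k\ge2$ we have $\gamma_{k-1}\le(1+2/k)\gamma_k$. Also $2/k\le c\gamma_k/(2K)$ for $k\ge k_0$, where $2\le k_0\le CK^{1/(1-\alpha)}$. For $k\le k_0$ the claim follows from $u_k\le C$, if $C_1$ is large. For $k>k_0$ it follows by induction, again for large $C_1$, since
\[
u_k\le C_1K^p\gamma_k\{1-c\gamma_k/(2K)\}+C\gamma_k^2\le C_1K^p\gamma_k .
\]

Let $m_k=g_k(\Delta_{k-1})-g_k(0)+\Phi(\Delta_{k-1})$, a martingale difference. Let $r_k=\Gamma\Delta_{k-1}-\Phi(\Delta_{k-1})$. Then
\begin{equation}\label{PJ}
\Gamma\sum_{k=1}^n\Delta_k-\sum_{k=1}^ng_k(0)=\sum_{k=1}^nm_k+\sum_{k=1}^nr_k-\sum_{k=1}^n\frac{\Delta_k-\Delta_{k-1}}{\gamma_k}+\Gamma(\Delta_n-\Delta_0).
\end{equation}
We bound the expected norm of each term on the event $E_n$, using (\ref{smooth}) and the claim. On $E_n$ the first sum equals the martingale $\sum m_k\ind_{E_{k-1}}$, so it contributes at most $CK^pn^{(1-\alpha)/2}$. The second contributes at most $CK^pn^{1-\alpha}$. By summation by parts the third sum equals
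\[
\frac{\Delta_n}{\gamma_n}-\frac{\Delta_0}{\gamma_1}-\sum_{k<n}\Delta_k(\gamma_{k+1}^{-1}-\gamma_k^{-1}),
\]
and contributes at most $CK^pn^{\alpha/2}$. The last term contributes at most $C$.

After division by $\sqrt n$ the total is at most $CK^pn^{-\eta}$, where $\eta=\min\{\alpha-\frac12,\frac{1-\alpha}2\}$. Take $K=n^{\eta/(3p)}$ and apply Markov's inequality at level $n^{-\eta/3}$. We have $\|\Gamma^{-1}\|\le C$, and the last $d$ components of $\Gamma^{-1}g_k(0)$ are $(1+W_k^b)\zeta_k^j$. This proves the lemma.

If the chain skips the first $n_0\le\sqrt n$ observations, apply the result to the other $n-n_0$. The normalized sum changes by $O(n^{-1/4})$ in $L^2$, so the lemma holds with a smaller $\kappa$.
\end{proof}

Write $\zeta_k=\zeta_k^0$ and $\delta_k=(\zeta_k^j-\zeta_k^0)_{j=1}^J$. We drop the index $k$ for a generic copy. Let $L$ minimize
\begin{equation}\label{popridge}
\E\|\zeta-L\delta\|^2+\lambda\|L\|_\HS^2 .
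\end{equation}
Put $\chi_k=\zeta_k-L\delta_k$ and $\Upsilon^0=\sqrt n(\hat\beta_n-\beta)$, and define
\[
s^0=\frac1{\sqrt n}\sum_{k=1}^n\chi_k,\qquad s^b=\frac1{\sqrt n}\sum_{k=1}^nW_k^b\chi_k\quad(b\ge1).
\]
By Assumption \ref{as2}, each of $J$, $B$, $1/\lambda$ and $1/\varepsilon$ is $n^{o(1)}$.

\begin{lemma}\label{ridge}
We have $\E\|\chi\|^4\le C(J/\lambda)^2$ for large $n$, and
\begin{gather*}
\|\Upsilon^0-s^0\|^2+\frac1B\sum_{b=1}^B\|\Upsilon^b-s^b\|^2=o_p(\varepsilon^2),\\
\Big\|\frac1B\sum_{b=1}^Bs^b\otimes s^b-\E(\chi\otimes\chi)\Big\|=o_p(\varepsilon).
\end{gather*}
\end{lemma}

\begin{proof}
Comparing $L$ with $0$ in (\ref{popridge}) gives $\|L\|\le C\lambda^{-1/2}$. Also $\|\zeta\|\le C\|X-\E X\|$ and $\|\delta\|\le C\sqrt J\|X-\E X\|$. The moment bound follows.

Let $x_k$ be i.i.d.\ Hilbert-valued variables independent of the signs, and put $y^b=n^{-1/2}\sum_kW_k^bx_k$. Given the $x_k$, the operators $y^b\otimes y^b$ are i.i.d.\ with mean $n^{-1}\sum_kx_k\otimes x_k$. Moreover $\E\|y^b\|^4\le3\E\|x\|^4$. Hence
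\begin{equation}\label{cov}
\E\Big\|\frac1B\sum_{b=1}^By^b\otimes y^b-\E(x\otimes x)\Big\|_\HS^2\le\Big(\frac3B+\frac1n\Big)\E\|x\|^4 .
\end{equation}
Taking $x=\chi$ proves the last assertion.

Now take $x=(\zeta,\delta)$, and put $y^0=n^{-1/2}\sum_kx_k$ and $\xi^0=\sqrt n(\bar\beta^{0,0}-\beta)$. By Lemma \ref{linear} and a union bound over $n^{o(1)}$ chains, with probability tending to one,
\begin{equation}\label{allchains}
\max_{0\le b\le B}\|(\xi^b,D^b)-y^b\|\le C\sqrt J\,n^{-\kappa}.
\end{equation}
In particular $\|D^0\|^2+B^{-1}\sum_{b\ge1}\|D^b\|^2=O_p(J)$.

Let $M=\E(\zeta\otimes\delta)$ and $N=\E(\delta\otimes\delta)$. Let $\hat M$ and $\hat N$ be the averages of $\xi^b\otimes D^b$ and $D^b\otimes D^b$ over $1\le b\le B$. By (\ref{cov}) and (\ref{allchains}), $\|\hat M-M\|+\|\hat N-N\|=O_p(J/\sqrt B)$. Since $L=M(N+\lambda)^{-1}$ and $\hat L=\hat M(\hat N+\lambda)^{-1}$,
\[
\hat L-L=\{(\hat M-M)-L(\hat N-N)\}(\hat N+\lambda)^{-1}.
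\]
Hence $\|\hat L-L\|=O_p(J\lambda^{-3/2}B^{-1/2})$. For every $b\ge0$ we have $\Upsilon^b=\xi^b-\hat LD^b$. So on the event (\ref{allchains}),
\[
\|\Upsilon^b-s^b\|\le\|\hat L-L\|\,\|D^b\|+C(J/\lambda)^{1/2}n^{-\kappa}.
\]
The sum of squares in the lemma is therefore $O_p\{(J/\lambda)^3/B\}+n^{-2\kappa+o(1)}=o_p(\varepsilon^2)$.
\end{proof}

\section{Main proofs}
\subsection{Proof of Theorem \ref{th1}}
By Proposition \ref{complete}, $\mathcal S$ is a closed subspace of $L^2_0(P)$. Let $\Pi$ be the orthogonal projection onto it. For an orthonormal basis $(e_i)$ of $\HH$, put
\[
\psi^*=\sum_ie_i\,\Pi\ip{e_i}{\psi_0}.
\]
Then $\E\|\psi^*\|^2\le\E\|\psi_0\|^2<\infty$, and $\ip e{\psi^*}=\Pi\ip e{\psi_0}\in\mathcal S$ for every $e$. A score $f$ in direction $h$ satisfies $\E(f\psi^*)=\E(f\psi_0)=h$. Maximizing $\ip eh^2=\{\E(f\ip e{\psi^*})\}^2$ over the unit ball of $\mathcal S$ gives (a).

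For (b), let $\mathbf f\in\mathcal S^{d+1}$ be the scores of $\bh$. Given $Z$, the shift $tZ^T\bh$ has score $Z^T\mathbf f(U)$. By Lemma \ref{dqm}(ii) and dominated convergence over $Z$, the law of $(X,Y)$ is differentiable in quadratic mean along this path, with the same score. Hence the experiments $\PP_{n,\bh}$ are locally asymptotically normal, with tangent space $\mathcal T=\{Z^T\mathbf f(U):\mathbf f\in\mathcal S^{d+1}\}$. Put
\[
\zeta^*=\Sigma^{-1}(X-\E X)\psi^*(U).
\]
Then $\ip e{\zeta^*}\in\mathcal T$ for every $e\in\HH^d$, and
\[
\E\{\zeta^*Z^T\mathbf f(U)\}=(h_1,\dots,h_d)=\sqrt n(\beta_{n,\bh}-\beta).
\]
So the derivative of the parameter is a bounded map on $\mathcal T$, and its adjoint sends $e$ to $\ip e{\zeta^*}$.

We now use the convolution and minimax theorems for Banach-valued parameters \citep[Theorems 3.11.2 and 3.11.5]{Vaart1996}. In a locally asymptotically normal experiment, they give the two conclusions of (b) for a tight centred Gaussian element whose variance in each direction $e$ is the squared norm of this adjoint at $e$. Since $\zeta^*$ has covariance $\Sigma^{-1}\otimes V$, that element is $G$. If $\E X=0$, then $\ip e{\zeta^*}$ lies in the tangent space of the submodel $h_0=0$, and the same argument applies there. \qed

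\subsection{Proof of Proposition \ref{pr1}}
Let $\mu_i>0$ be the nonzero eigenvalues of $Q$, and use coordinates in the corresponding eigenvectors. Suppose $h\ne0$ has a score. Taking $z\in\ker Q$ in (\ref{score}) shows that $h\perp\ker Q$. Put
\[
N_m=\sum_{i\le m}\frac{h_i^2}{\mu_i},\qquad \ell_m(u)=\sum_{i\le m}\frac{h_iu_i}{\mu_i},\qquad T_m(u)=\frac1m\sum_{i\le m}\frac{u_i^2}{\mu_i}.
\]
By spherical symmetry, $\E(\ell_m^2\mid T_m)=N_mT_m$. Let $g$ be smooth with compact support in $(0,\infty)$ and $0\le g(x)\le1/x$. Apply Lemma \ref{dqm}(i) to $\varphi=g(T_m)\ell_m$ and use the Cauchy--Schwarz inequality. This gives
\[
N_m\big[\E\{g(T_m)+2T_mg'(T_m)/m\}\big]^2\le I(h)\,\E\{g(T_m)^2T_m\}\le I(h)\,\E g(T_m).
\]
Since $T_m\to\omega^2$ almost surely, we get $I(h)\ge N_\infty\E g(\omega^2)$ whenever $\E g(\omega^2)>0$. Letting $g(x)\uparrow1/x$ gives $I(h)\ge N_\infty\E\omega^{-2}$.

Conversely, suppose that $h\perp\ker Q$ and that this product is finite. Gaussian integration by parts shows that $\E\{\omega^{-1}\ell_\infty(\Xi)\mid U\}$ is a score in direction $h$. Its second moment is at most $N_\infty\E\omega^{-2}$. Hence $I(h)=\|Q^{-1/2}h\|^2\,\E\omega^{-2}$, and Theorem \ref{th1}(a) gives the formula for $V$.

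For the last claim, first take $\omega=1$. Then $\E\|U\|^{-1}<\infty$. The operator $A_0$ is invertible, because it is $\E\|U\|^{-1}\,\mathrm{Id}$ minus a nonnegative operator of trace $\E\|U\|^{-1}$ and rank greater than one. Apply Lemma \ref{dqm}(i) to $u/(\eta^2+\|u\|^2)^{1/2}$ and let $\eta\downarrow0$. This gives $\E\{f(U)U/\|U\|\}=A_0h$. By Cauchy--Schwarz, $\ip eh^2\le I(h)\ip e{V_{\rm med}e}$, so $V_{\rm med}\ge V=Q$. A general $\omega$ multiplies $A_0$ by $\E\omega^{-1}$ and leaves $B_0$ unchanged. \qed

\subsection{Proof of Theorem \ref{th2}}
By Lemma \ref{ridge} and the central limit theorem in Hilbert space, it suffices to show that
\begin{equation}\label{L2}
\E\|\chi-\zeta^*\|^2\to0 .
\end{equation}
The coordinates of $\psi^*$ lie in $\mathcal S$. By Proposition \ref{complete}, those of $\psi_0-\psi^*$ and of $\psi_j-\psi_0$ lie in its orthogonal complement $\mathcal D$. Since $X$ and $U$ are independent, every bounded operator $L'$ satisfies
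\begin{equation}\label{pyth}
\E\|\zeta-L'\delta\|^2=\E\|\zeta^*\|^2+\E\|\zeta-\zeta^*-L'\delta\|^2 .
\end{equation}

Truncate $\psi_0-\psi^*$ to finitely many coordinates and use the definition of $\mathcal D$. This shows that $\psi_0-\psi^*$ is a limit in $L^2(P;\HH)$ of finite sums $\sum_{j\le J_0}F_j(\psi_j-\psi_0)$, where the $F_j$ are finite-rank operators. Let each $F_j$ act on the $d$ components of $\zeta^j-\zeta^0$. For any $\eta>0$ we obtain a fixed finite-rank operator $L_0$, involving only the first $J_0$ blocks of $\delta$, with $\E\|\zeta-\zeta^*-L_0\delta\|^2\le\eta$.

For $J\ge J_0$, the minimality of $L$ in (\ref{popridge}) and the identity (\ref{pyth}) give
\[
\E\|\chi-\zeta^*\|^2\le\eta+\lambda\|L_0\|_\HS^2 .
\]
Since $\lambda\to0$ and $\eta$ is arbitrary, (\ref{L2}) follows.

Finally, the law of $\chi$ does not depend on $\beta$. It is also unchanged when $P$ is translated, because each $q_j$ moves by the same amount. Lemma \ref{ridge} is uniform over bounded slopes and bounded translations. Hence the limit is $G$ under every $\PP_{n,\bh}$. \qed

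\subsection{Proof of Theorem \ref{th3}}
(a) All bounds below are uniform over $P\in\mathcal P_R$ and $\|\beta\|\le R$. Put $\eta=\varepsilon/4$. Let $g$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For real $t$, define $F_t(x)=g\{\rho(Tx/\eta)-t/\eta\}$. Then
\[
\ind\{\|Tx\|\le t\}\le F_t(x)\le\ind\{\|Tx\|<t+2\eta\},
\]
and the $i$th derivative of $F_t$ is bounded by $C\eta^{-i}$ for $i\le3$.

Let $m_t=\E\{F_t(s^1)\mid\chi_1,\dots,\chi_n\}$. The variables $\chi_k$ and $W_k^1\chi_k$ are centred and have the same covariance. Replacing them one at a time and expanding to third order gives
\[
|\E m_t-\E F_t(s^0)|\le C\eta^{-3}n^{-1/2}\E\|\chi\|^3 .
\]
Replacing $\chi_k$ by $0$ changes $m_t$ by at most $C\eta^{-2}\|\chi_k\|^2/n$, since the linear term vanishes on averaging over $W_k^1$. The Efron--Stein inequality therefore gives $\operatorname{Var}(m_t)\le C\eta^{-4}\E\|\chi\|^4/n$. Given the data, the $F_t(s^b)$, $b\ge1$, are i.i.d.\ in $[0,1]$. Since $1/\eta$ and $\E\|\chi\|^4$ are at most $n^{o(1)}$,
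\begin{equation}\label{boot}
\sup_t\ \E\Big|\frac1B\sum_{b=1}^BF_t(s^b)-\E F_t(s^0)\Big|\to0 .
\end{equation}

Fix $0<\nu<1-\tau$ and let $t_*$ be a $(1-\tau-\nu)$ quantile of $\|Ts^0\|$. Then $\E F_{t_*-2\eta}(s^0)\le1-\tau-\nu$. By Lemma \ref{ridge}, all but an $o_p(1)$ fraction of the replicates satisfy $\|T(\Upsilon^b-s^b)\|\le\eta$. By (\ref{boot}), the fraction with $\|T\Upsilon^b\|\le t_*-3\eta$ is then at most $1-\tau-\nu+o_p(1)$.

So with probability tending to one, $\hat t>t_*-3\eta$ and $\|T(\Upsilon^0-s^0)\|\le\eta$. On this event, $\|Ts^0\|\le t_*$ implies $\|T\Upsilon^0\|\le\hat t+\varepsilon$. The coverage is thus at least $1-\tau-\nu-o(1)$, and $\nu$ is arbitrary.

(b) Put $s_*^b=n^{-1/2}\sum_kW_k^b\zeta_k^*$. By Lemma \ref{ridge} and (\ref{L2}), $B^{-1}\sum_b\|\Upsilon^b-s_*^b\|^2=o_p(1)$. By the central limit theorem, $(s_*^1,s_*^2)$ converges weakly to two independent copies of $G$. The $s_*^b$ are exchangeable. So for bounded Lipschitz $\varphi$, the mean of $B^{-1}\sum_b\varphi(s_*^b)$ tends to $\E\varphi(G)$ and its variance tends to zero.

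Hence the empirical law of the $\|\Upsilon^b\|_*$ converges weakly, in probability, to the law of $\|G\|_*$. A continuous seminorm of a centred Gaussian element either vanishes almost surely or has a continuous distribution function that is strictly increasing on $[0,\infty)$. In both cases the quantiles converge. In the second case Theorem \ref{th2} gives the stated coverage. \qed

\subsection{Proof of Theorem \ref{th4}(a)}
After an equivalent renorming, $\|e_i\|=1$ and $\|x\|\le\|y\|$ whenever $|x_i|\le|y_i|$ for all $i$. So $\EE$ is a Banach lattice. A lattice of finite cotype is $r$-concave for some $2\le r<\infty$ \citep[Section 1.f]{LT1979}, that is,
\[
\Big(\sum_l\|x^l\|^r\Big)^{1/r}\le C\Big\|\Big(\sum_l|x^l|^r\Big)^{1/r}\Big\|
\]
for all finite families. Approximating by simple functions, we obtain, for finitely many real random variables $y_i$,
\begin{equation}\label{concave}
\E\Big\|\sum_iy_ie_i\Big\|\le C\Big\|\sum_i(\E|y_i|^r)^{1/r}e_i\Big\| .
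\end{equation}
In this proof the subscript $i$ denotes the $i$th basis coefficient, so $\beta_i\in\R^d$. Constants do not depend on $i$ or $n$.

\emph{Step 1: a pilot estimator.} Fix an odd integer $K>4r$. Split the sample into $K$ groups of $\ell\asymp n$ disjoint pairs, and take differences within pairs. This gives i.i.d.\ copies of $\tilde Y=\tilde X^T\beta+\tilde U$, where $\tilde U$ is symmetric and independent of $\tilde X$. In each group, estimate $\beta_i$ by least absolute deviations regression of $\tilde Y_i$ on $\tilde X$. Let $\tilde\beta_i$ be the componentwise median of the $K$ estimates.

For the analysis, choose $R$ with $\PP(\|\tilde U\|>R)\le1/16$, and put
\[
a_i=2^{-i}+16\,\E\big(|\tilde U_i|\ind\{\|\tilde U\|\le R\}\big).
\]
The expectations are the coefficients of the mean of a bounded random element of $\EE$. Hence $\sum_ia_ie_i$ converges in $\EE$. By Markov's inequality, $\PP(|\tilde U_i|>a_i)\le1/8$. So some interval of length $2a_i$ contains $U_i$ with probability at least $7/8$. For $0<x\le a_i$, cut this interval into at most $3a_i/x$ pieces of length at most $x$. By Cauchy--Schwarz,
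\begin{equation}\label{pigeon}
\PP(|\tilde U_i|\le x)\ge x/(4a_i),\qquad0<x\le a_i .
\end{equation}

In one group, the estimation error $\hat u$ for coordinate $i$ minimizes the convex function
\[
M(u)=\frac1\ell\sum_{k=1}^\ell\big(|\tilde U_{k,i}-\tilde X_k^Tu|-|\tilde U_{k,i}|\big).
\]
By symmetry and (\ref{pigeon}),
\[
\E M(u)=\E(|\tilde X^Tu|-|\tilde U_i|)_+\ge c\|u\|^2/a_i\qquad\text{for }\|u\|\le a_i .
\]
Symmetrization and the contraction inequality \citep[Theorem 4.12]{Ledoux1991} give $\E\sup_{\|u\|\le x}|M(u)-\E M(u)|\le Cx/\sqrt n$. If $\|\hat u\|>x$, then by convexity $M\le0$ somewhere on the sphere of radius $x$. Markov's inequality, used for $x\le a_i$, now yields
\begin{equation}\label{near}
\PP(\sqrt n\|\hat u\|>ta_i)\le C/\min(t,\sqrt n),\qquad t\ge1 .
\end{equation}

For large $t$ we need a second bound. Let $\epsilon_k=1$ if $\|\tilde U_k\|\le R$, and $\epsilon_k=-1$ otherwise. By the uniform law of large numbers on the unit sphere, there is $c>0$ such that the event
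\[
\frac1\ell\sum_k\epsilon_k|\tilde X_k^Tu|\ge c\|u\|\quad\text{for all }u\in\R^d
\]
has probability tending to one. This event does not depend on $i$. On it, $M(\hat u)\le0$ implies
\begin{equation}\label{far}
c\|\hat u\|\le\frac2\ell\sum_k|\tilde U_{k,i}|\ind\{\|\tilde U_k\|\le R\}.
\end{equation}
So the probability that this event occurs and $\sqrt n\|\hat u\|>ta_i$ is at most $C\sqrt n/t$. Using (\ref{near}) for $t\le n$ and this bound for $t>n$, that probability is at most $Ct^{-1/2}$ for all $t\ge1$.

Let $\mathcal G$ be the intersection of these events over the $K$ groups. A median is large only if more than half of the independent groups are. Hence $\PP(\mathcal G,\ \sqrt n\|\tilde\beta_i-\beta_i\|>ta_i)\le Ct^{-K/4}$. Since $K>4r$,
\begin{equation}\label{pilot}
\big\{\E\big(\ind_{\mathcal G}\,\|\sqrt n(\tilde\beta_i-\beta_i)\|^r\big)\big\}^{1/r}\le Ca_i\quad\text{for all }i,\qquad\PP(\mathcal G)\to1 .
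\end{equation}
By (\ref{far}), the series $\sum_i\tilde\beta_ie_i$ converges in $\EE^d$ on $\mathcal G$.

\emph{Step 2: the estimator.} Compute (\ref{est}) in the space $\HH\supset\EE$ of Section \ref{sec4}, where $|x_i|\le2^i\|x\|_\HH$. Let $N$ be the largest integer with $16^N\varepsilon\le1$. Then $N\to\infty$ and $N=o(\log n)$. Put $\hat\sigma_i^2=B^{-1}\sum_{b\ge1}\|\Upsilon_i^b\|^2$. Let $\hat m_i$ be the median of $|\tilde Y_{k,i}-\tilde X_k^T\tilde\beta_i|$ over all pairs, and let $\hat\Sigma$ be the sample covariance of the covariates. Call $i$ \emph{accepted} if $\hat\Sigma$ is invertible, $i\le N$, and
\[
\hat\sigma_i\le20\,(\tr\hat\Sigma^{-1})^{1/2}(\hat m_i+2^{-i}).
\]
Let $\beta_n^\dagger$ have coefficient $\hat\beta_{n,i}$ if $i$ is accepted, and $\tilde\beta_i$ otherwise. Set $\beta_n^\dagger=0$ if the resulting series diverges.

Let $\sigma_i^2$ be the second moment of the $i$th coefficient of $\chi$. It depends on $n$ but is not random. Since $4^N\sqrt\varepsilon\le1$, Lemma \ref{ridge} gives
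\begin{equation}\label{coord}
\max_{i\le N}\ 2^i\big(|\hat\sigma_i-\sigma_i|+\|\Upsilon_i^0-s_i^0\|\big)=o_p(1).
\end{equation}

\emph{Step 3: each fixed $i$ is accepted with probability tending to one.} Let $m_i$ be a lower quartile of $|\tilde U_i|$, and put $m=m_i+2^{-i-1}$. There is $x_0$ with $\PP(|U_i-x_0|\le m)\ge1/4$. Apply Lemma \ref{dqm}(i) to $\varphi(u)=\tanh\{(u_i-x_0)/m\}$. Since $\tanh'>2/5$ on $[-1,1]$, we get $|h_i|\le10m\sqrt{I(h)}$. By Theorem \ref{th1}(a), (\ref{L2}) and (\ref{coord}),
\[
\hat\sigma_i\le10m\,(\tr\Sigma^{-1})^{1/2}+o_p(1).
\]
On the other hand, $\PP(|\tilde U_i|\ge m_i)\ge3/4$ and $\tilde\beta_i$ is consistent. So $\hat m_i+2^{-i}\ge m$ with probability tending to one, which proves the claim. By Theorem \ref{th2}, any finite set of coefficients of $\sqrt n(\beta_n^\dagger-\beta)$ converges weakly to the corresponding coefficients of $G$.

\emph{Step 4: tightness.} Choose $C_1$ with $\PP(\|\tilde X\|>C_1)\le1/8$. For each $i$, Hoeffding's inequality shows that more than half of the pairs have $|\tilde U_{k,i}|\le a_i$ and $\|\tilde X_k\|\le C_1$, except with probability $e^{-cn}$. Combine this with (\ref{pilot}) and a union bound over $i\le N$. With probability tending to one, $\hat m_i\le(1+C_1)a_i$ for all $i\le N$. By (\ref{coord}), there is therefore a constant $C_2$ such that, with probability tending to one, every accepted $i$ lies in the nonrandom set
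\[
\mathcal I=\{i\le N:\ \sigma_i\le C_2a_i\}.
\]

Let $s'$ be obtained from $s^0$ by replacing each $\chi_k$ by the centred version of $\chi_k\ind\{\|\chi_k\|_\HH\le n^{1/3}\}$. Recall that $\E\|\chi\|_\HH^4\le n^{o(1)}$. With probability tending to one no term is truncated, and then $\|s'-s^0\|_\HH\le n^{-1/2+o(1)}$. Bernstein's inequality gives
\[
(\E\|s_i'\|^r)^{1/r}\le C(\sigma_i+2^in^{-1/6})\le Ca_i,\qquad i\in\mathcal I,
\]
where we used $4^N=n^{o(1)}$ and $a_i\ge2^{-i}$. Thus, on an event $\mathcal A_n\subset\mathcal G$ of probability tending to one, for all $i$,
\[
\sqrt n\|\beta_{n,i}^\dagger-\beta_i\|\le y_i:=\ind_{\mathcal G}\sqrt n\|\tilde\beta_i-\beta_i\|+\ind\{i\in\mathcal I\}(\|s_i'\|+2^{-i}).
\]
We have $(\E y_i^r)^{1/r}\le Ca_i$. By (\ref{concave}) and monotone convergence,
\[
\E\Big(\ind_{\mathcal A_n}\Big\|\sum_{i>i_0}\sqrt n(\beta_{n,i}^\dagger-\beta_i)e_i\Big\|\Big)\le C\Big\|\sum_{i>i_0}a_ie_i\Big\| .
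\]
The right side does not depend on $n$ and tends to zero as $i_0\to\infty$. Together with Step 3, this shows that $\sqrt n(\beta^\dagger_n-\beta)$ is tight in $\EE^d$. Every limit point has the same coefficient distributions as $G$. Hence $G$ takes values in $\EE^d$ and is the weak limit. \qed

\subsection{Proof of Theorem \ref{th4}(b)}
Choose $n_1<n_2<\cdots$ with $r_{n_k}\le2^{-k}/16$. Put $N_k=k2^{n_k+1}$ and $M_k=4^kn_k^2$.

\emph{Step 1: coordinates.} By \citet{Maurey1976}, a space without finite cotype contains, for every $N$, vectors $x_1,\dots,x_N$ with
\[
\tfrac12\max_i|c_i|\le\Big\|\sum_ic_ix_i\Big\|\le\max_i|c_i|\qquad\text{for all }c\in\R^N .
\]
Closed subspaces of finite codimension also fail to have finite cotype. So we may choose such blocks $(x_{ki})_{i\le N_k}$ inductively, as follows. After block $k$, select finitely many functionals of norm one whose maximum is at least half the norm on the span of blocks $1,\dots,k$. Take all later blocks in their common kernel. On the span of all blocks, the projection onto the first $k$ blocks then has norm at most $2$. Hence the coefficient functionals $x^*_{ki}$ have norm at most $8$. Extend them to $\EE$ by the Hahn--Banach theorem.

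\emph{Step 2: a random model.} For each $k$, draw codewords $c_k(1),\dots,c_k(M_k)$ uniformly from $[-1,1]^{N_k}$, and draw $b_{ki}$ uniformly from $\{-\frac12,\frac12\}$. All draws are independent. Given these, put
\[
\beta=\sum_k2^{-k}\sum_ib_{ki}x_{ki},\qquad U=\sum_k2^{-k}\sum_ic_k(I_k)_i\,x_{ki},
\]
where the labels $I_k$ are independent and uniform on $\{1,\dots,M_k\}$. Let $P$ be the law of $U$ given the codewords. It is supported by the unit ball.

\emph{Step 3: no estimator succeeds.} Take $n=n_k$ and average over the random model. Except with probability $n^2/M_k=4^{-k}$, the $n$ observations have distinct labels in block $k$. Condition on such labels, on the covariates, and on all other blocks. The remaining data are
\[
y_{li}=2^kx_{ki}^*(Y_l)=X_lb_{ki}+u_{li},\qquad l\le n,\quad i\le N_k,
\]
where the $u_{li}$ are independent and uniform on $[-1,1]$.

Independently for each $i$, the event $\{\max_l|y_{li}|\le1/2\}$ has probability $2^{-n}$. On this event the two values of $b_{ki}$ have the same likelihood. So any rule finds all $N_k$ signs with probability at most $(1-2^{-n-1})^{N_k}\le e^{-k}$. If $\|T_n-\beta\|<r_n$, then $|2^kx_{ki}^*(T_n)-b_{ki}|<1/2$ for all $i$, which reveals all the signs.

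The average of $\PP(\|T_{n_k}-\beta\|<r_{n_k})$ over the random model is therefore at most $4^{-k}+e^{-k}$. This is summable in $k$. So for almost every draw of the model, $\PP(\|T_{n_k}-\beta\|\ge r_{n_k})\to1$.

\emph{Step 4: the oracle succeeds.} For almost every draw, the differences $c_k(I)-c_k(I')$ with $I\ne I'$ are nonzero and distinct within each block. Fix a draw with this property and that of Step 3. Consider $\nu\ge2$ observations with the same value of $X$. Their differences involve neither the slope nor the intercept. They reveal all the labels in block $k$, unless these labels are all equal. The probability of this exception in some block is at most $\sum_kM_k^{1-\nu}$, which tends to zero as $\nu\to\infty$.

So with probability tending to one, the oracle recovers every $U_l$ in both groups $X=0$ and $X=1$. The difference between the values of $Y_l-U_l$ in the two groups is then exactly $\beta$. \qed

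\end{document}
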